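# Counterfactual Predictive Parity and its Computational Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Nilforoshan, Gaebler, Shroff, and Goel reduce the construction of causally fair policies to linear programming. Four of their five fairness definitions need a single linear program. The fifth, counterfactual predictive parity, needs a continuum of them, one for each distribution of the outcome. We determine how far this last reduction can be improved. When the outcome has many values, deciding whether any fair policy meets the budget is NP-complete, even with two groups. Maximizing utility is complete for the existential theory of the reals, and the optimal policy can require any prescribed real algebraic number. If a disparity of $\varepsilon$ is tolerated, however, then for each fixed budget $2^{O(1/\varepsilon^2)}$ linear programs suffice, whatever the numbers of outcomes and groups. We prove a matching lower bound: under the gap exponential time hypothesis, no algorithm achieves the same guarantee in time $2^{o(1/\varepsilon^2)}$ times a polynomial.

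## 1 Introduction

Suppose a college wants a rejection to carry the same meaning for every group of applicants. It might require that, among those it turns away, the outcome they would have achieved if admitted has the same distribution in each group. This is *counterfactual predictive parity* (Coston et al., 2020; Nilforoshan et al., 2022), the causal counterpart of a standard fairness criterion (Chouldechova, 2017). The outcome may be binary, like graduation, or take many values, like credits earned or later earnings.

Nilforoshan et al. (2022) study five causal definitions of fairness. Under four of them, the best fair policy solves one linear program. For predictive parity, which they regard as the least demanding, their Theorem B.1 gives a program $L(v)$ for every distribution $v$ on the $k$ outcomes and shows that one of these programs yields the optimum. They conclude that optimal policies can be computed efficiently under all five definitions. But the theorem does not say how to find $v$, and a grid search takes time exponential in $k$.

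For binary outcomes, optimal policies under predictive parity and the related condition of sufficiency are well understood (Baumann et al., 2022; Zeng et al., 2022; Benger and Ligett, 2026). The closest hardness results in the fairness literature restrict the decision maker to deterministic assignments (Kleinberg et al., 2017) or to a given hypothesis class (Woodworth et al., 2017). They do not apply when the distribution is listed in full and every randomized policy is allowed.

Here we show that predictive parity is intractable even then. In Section 3, we prove that finding the best fair policy is as hard as solving arbitrary systems of polynomial equations over the reals. The key step is an identity that forces an exact quadratic relation using ten reciprocals of affine functions. In Section 4, we allow a small disparity and replace the continuum of programs by an adaptive search whose length does not depend on the number of outcomes or groups. We then show that its exponent, $1/\varepsilon^2$, is optimal under a standard complexity assumption.

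## 2 Predictive Parity with Many Outcomes

### 2.1 Problem Setup

We use the finite setting of Theorem B.1 of Nilforoshan et al. An applicant has covariates $X$, a group $A=\alpha(X)$ with $g$ possible values, and a potential outcome $Y=Y(1)$ with $k$ possible values. A policy admits the applicant ($D=1$) with probability $d(X)$, using independent randomness. Its utility is $u(d)=\mathbb E[d(X)u(X)]$. It is *feasible* if $\mathbb E[d(X)]\le b$, where $0<b<1$ is the budget.

An instance lists $b$, the utilities $u(x)$, and the vectors
$$p_x=\big(\Pr(X=x,Y=y)\big)_y,$$
all as rational numbers.

It is convenient to work with rejections. Write $e_x=1-d(x)$ and $\beta=1-b$, and let $|r|$ denote the sum of the coordinates of a vector $r$. The rejected applicants in group $a$ are described by
$$r_a=\sum_{x:\,\alpha(x)=a}e_xp_x .$$
A policy is feasible exactly when $\sum_a|r_a|\ge\beta$.

### 2.2 Exact and Approximate Parity

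**Definition 1.** A policy satisfies *counterfactual predictive parity* if $Y\perp A\mid D=0$. We call such a policy *fair*. A feasible fair policy of maximum utility is *optimal*.

Equivalently, there is a distribution $v$ with $r_a=|r_a|\,v$ for every $a$. This imposes no condition on a group with no rejected members. We call $v$ the *index* of the policy. For fixed $v$ the constraints are linear in $e$, and maximizing utility subject to them and the budget is the program $L(v)$.

**Definition 2.** For a feasible policy, let $s_a=\Pr(A=a\mid D=0)$. Let $v_a$ be the law of $Y$ given $A=a$ and $D=0$, and let $v$ be its law given $D=0$. The *disparity* of the policy is
$$\Delta(d)=\sum_{a:\,s_a>0}s_a\|v_a-v\|_1 .$$

In the admissions example, $\Delta(d)$ measures how far the outcomes of each group's rejected applicants are, on average, from those of all rejected applicants. It vanishes exactly when $d$ is fair.

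## 3 Constructing Exactly Fair Policies

Nilforoshan et al. observe that a feasible fair policy need not exist. Recognizing when one does is already hard.

**Proposition 1.** *Deciding whether a feasible fair policy exists is NP-complete, and remains so with two groups.*

This result does not involve the utility, so it applies in particular to a college that values outcomes and diversity as in their running example. The proof, in Appendix B, adapts the parabola constructions of Pardalos and Vavasis (1991) and Matsui (1996).

For the optimization problem we can say more. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP and is widely believed to be larger.

**Theorem 1.** *Given an instance and a rational target $T$, deciding whether some feasible fair policy has $u(d)\ge T$ is $\exists\mathbb R$-complete.*

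*Moreover, suppose a system of rational quadratic equations and weak linear inequalities has a nonempty solution set $S\subseteq[-1,1]^N$. One can construct in polynomial time an instance whose set of optimal policies is homeomorphic to $S$, by maps that are rational over $\mathbb Q$ in both directions. The same holds for the set of indices of these policies.*

The second part is a universality statement in the sense of Mnëv (1988). It limits what any search over the programs $L(v)$ can achieve.

**Corollary 1.** *For every real algebraic number $\omega$, there is an instance with a unique optimal policy whose admission probabilities generate the field $\mathbb Q(\omega)$, as do the coordinates of its index. There are instances of size polynomial in $n$ for which this field has degree $2^n$.*

The proof has three steps. First, parity between two groups can confine the index to a copy of any given polytope. Second, once the index is fixed, the number of applicants a group can reject is limited by its scarcest covariate value. Each group therefore contributes the reciprocal of an affine function to the utility. Third, we combine these reciprocals. With $(w_1,\dots,w_5)=(1,-4,6,-4,1)$, we have
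$$\sum_{1\le s<t\le5}\frac{w_sw_t\,(t-s)^4}{st-(s+t)x+y}=(y-x^2)^2\,G(x,y), \tag{1}$$
where $G$ is positive near the origin. Ten groups can thus impose a penalty that vanishes exactly when $y=x^2$. Squaring and linear constraints then express any polynomial system. Appendices A and C give the details.

The argument also shows that minimizing a sum of linear-fractional functions over a polytope is $\exists\mathbb R$-complete. That problem was known to be NP-hard (Matsui, 1996). To our knowledge, the stronger statement is new.

## 4 Constructing Approximately Fair Policies

A college may be content with a disparity of at most $\varepsilon$. Sweeping a grid over $v$, or over the group shares $s$, achieves this with $O(1/\varepsilon)^{\min(k,g)-1}$ linear programs. That is adequate when there are few outcomes or few groups. We now remove the dependence on both.

### 4.1 An Adaptive Search

**Theorem 2.** *Let $H=\log(1/\beta)$ and let $1/\varepsilon$ be a positive integer. There is a randomized algorithm with the following guarantee. If some feasible fair policy has utility at least $T$, then with probability at least $2/3$ the algorithm returns a feasible policy with $u(d)\ge T$ and $\Delta(d)\le\varepsilon$. It solves*
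$$O\!\left((1+H/\varepsilon^2)\,\exp(128H^2/\varepsilon^2)\right)$$
*linear programs, each of size polynomial in the input and $1/\varepsilon$.*

The budget and the utility target are both met exactly. For a fixed budget, the number of programs is $2^{O(1/\varepsilon^2)}$.

The idea is that the rejected applicants make up at least a fraction $\beta$ of the population. The unknown index is therefore within relative entropy $H$ of the population's outcome distribution. Whenever a candidate $v$ fails, linear programming duality gives each group a direction in which to correct it. These directions are right on average if the group is drawn from the unknown rejected pool. We draw it from the population instead, which costs at most a factor $\beta$ in probability per step.

The proof, in Appendix D, uses the usual potential argument for multiplicative weights (Arora et al., 2012). Guessing a short sample from an unknown solution is in the spirit of Lipton et al. (2003).

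### 4.2 A Matching Lower Bound

The exponential dependence on $1/\varepsilon^2$ is not a weakness of this particular search.

**Theorem 3.** *Fix rationals $b,\eta\in(0,1)$. There are a constant $c>0$ and a polynomial-time map from 3-CNF formulas on $N$ variables to distributions of $(X,Y)$ such that, with budget $b$:*

- *if the formula is satisfiable, then a feasible fair policy exists;*
- *if every assignment violates at least a fraction $\eta$ of the clauses, then every feasible policy has $\Delta(d)\ge c/\sqrt N$.*

The *exponential time hypothesis* (ETH) says that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$ (Impagliazzo et al., 2001). *Gap-ETH* says that, for some $\eta>0$, the same is true of distinguishing the two kinds of formula in Theorem 3 (Dinur, 2016; Manurangsi and Raghavendra, 2017). We take both hypotheses to cover randomized algorithms.

**Corollary 2.** *Fix any rational budget, and let $n$ denote the input size. Under Gap-ETH, no algorithm with the guarantee of Theorem 2 runs in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}(n)$. Under ETH, none runs in time $2^{O(1/\varepsilon^{\kappa})}\,\mathrm{poly}(n)$ for any $\kappa<2$. Both statements hold even when there is no utility target.*

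The proof stores a truth assignment in the index. If each variable had its own outcomes, it would occupy mass $1/N$, and we would obtain only the exponent $1/\varepsilon$. Instead we spread every variable over all the outcomes, so that changing one variable moves the index by order $1/\sqrt N$. Each group tests one linear equation in the stored variables, and the budget forces many groups to take part. Appendix E gives the construction.

## 5 Discussion

Among the five definitions of Nilforoshan et al., counterfactual predictive parity is the only one exempt from their theorem on generic Pareto domination. It is also the only one for which, unless P = NP, optimal policies cannot be constructed in polynomial time from the joint distribution. Tolerating a fixed disparity restores polynomial running time, at a cost that Theorems 2 and 3 determine up to the constant in the exponent, assuming Gap-ETH. None of the arguments uses the causal meaning of $Y$, so the conclusions also hold for the non-causal condition $Y\perp A\mid D=0$.

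These are worst-case results. All the lower bounds use many outcomes, and they leave the binary case untouched. Theorems 1 and 3 also use many groups, and Theorem 1 uses a budget and signed utilities chosen for the reduction. We have not determined whether the factor $H^2$ in Theorem 2 is necessary when very few applicants are rejected.

## A Encoding Polytopes

Proposition 1 and Theorem 1 share the following construction. Let $\xi=(\xi_1,\dots,\xi_J)$ be a list of rational affine functions on $\mathbb R^N$ that includes the constant $1$ and all the functions $1\pm z_i$. Put $P=\{z:\xi(z)\ge0\}$.

Let $2\le g\le J$, and suppose $\xi_1,\dots,\xi_g$ are positive on $P$. For $a\le g$ and $j\le J$, let $c_{aj}$ be positive rationals such that
$$c_{aa}=1\qquad\text{and}\qquad \xi_j\le c_{aj}\,\xi_a\ \text{ on }P. \tag{2}$$
Write $Z=\sum_{a,j}c_{aj}$.

**Lemma A.1.** *One can construct in polynomial time a distribution with groups $1,\dots,g$, covariate values $(a,j)$, and $\Pr(X=(a,j))=c_{aj}/Z$, with the following property. The fair policies with $r_1\ne0$ and $r_2\ne0$ are exactly those of the form*
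$$e_{aj}=\frac{\sigma_a\,\xi_j(z)}{c_{aj}},\qquad z\in P,\quad 0\le\sigma_a\le\frac1{\xi_a(z)},\quad \sigma_1,\sigma_2>0. \tag{3}$$
*The index of such a policy is a rational function of $z$. Conversely, $z$ is a rational function of the index, and also of the policy.*

*Proof.* Homogenize $\xi$ to a linear map $\hat\xi$, so that $\hat\xi(\sigma,\sigma z)=\sigma\xi(z)$. Compute a rational $m\times J$ matrix $B$ whose kernel is the image of $\hat\xi$, scaled to have entries in $[-1,1]$. If $\hat\xi(\sigma,z')\ge0$, then $\sigma\ge|z_i'|$ for every $i$. Hence the nonzero nonnegative vectors in $\ker B$ are exactly the vectors $\sigma\xi(z)$ with $\sigma>0$ and $z\in P$.

Use $J+2m$ outcomes. Let $\delta_j$ be the $j$th unit vector and $B_j$ the $j$th column of $B$. Given $X=(a,j)$, let $Y$ have law
$$\frac{(\delta_j,\ \mathbf 1+B_j,\ \mathbf 1-B_j)}{1+2m}\quad\text{if }a=1,\qquad\qquad \frac{(\delta_j,\ \mathbf 1,\ \mathbf 1)}{1+2m}\quad\text{if }a\ge2 .$$
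Put $\zeta_a=(c_{aj}e_{aj})_j$. Up to a common positive factor,
$$r_1=\big(\zeta_1,\ |\zeta_1|\mathbf 1+B\zeta_1,\ |\zeta_1|\mathbf 1-B\zeta_1\big),\qquad r_a=\big(\zeta_a,\ |\zeta_a|\mathbf 1,\ |\zeta_a|\mathbf 1\big)\quad(a\ge2).$$

Suppose $\zeta_1,\zeta_2\ne0$. The vectors $r_a$ are then proportional exactly when every $\zeta_a$ is a multiple of $\zeta_1$ and $B\zeta_1=0$. This says that $\zeta_a=\sigma_a\xi(z)$ for a common $z\in P$. By (2), the constraints $e_{aj}\le1$ reduce to $\sigma_a\xi_a(z)\le1$, which gives (3).

The index is the normalization of $(\xi(z),|\xi(z)|\mathbf 1,|\xi(z)|\mathbf 1)$. Its first block and the vector $\zeta_1$ are both positive multiples of $\xi(z)$. In either one, $1+z_i$ is a ratio of two coordinates. ∎

## B Proof of Proposition 1

**Membership in NP.** Given a feasible fair policy, let $I$ be the set of groups with $r_a\ne0$. Following Charnes and Cooper (1962), put $\tau_a=1/|r_a|$ and $e'_x=\tau_ae_x$ for $\alpha(x)=a\in I$. Then $(e',\tau,v)$ lies in the rational polyhedron
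$$\sum_{x:\,\alpha(x)=a}e'_xp_x=v\quad(a\in I),\qquad |v|=1,\qquad 0\le e'_x\le\tau_{\alpha(x)} .$$
Conversely, every point of this polyhedron has $\tau>0$ and gives a fair policy that rejects mass $\sum_{a\in I}1/\tau_a$.

The polyhedron lies in the nonnegative orthant, so each of its points is a convex combination of vertices plus a nonnegative vector. The rejected mass is convex and nonincreasing in $\tau$. Some vertex therefore gives a feasible fair policy, and a vertex has polynomial bit length.

**A polytope for 3-SAT.** Given a formula on $n$ variables, take coordinates $x_i,\mu_i\in[0,1]$ for $i\le n$. Define affine functions by $t_0=q_0=0$ and
$$t_i=\frac{3x_i+t_{i-1}}4,\qquad q_i=\frac{9x_i+6\mu_i+q_{i-1}}{16}.$$
They take values in $[0,1]$. Let $P$ be the polytope on which $\mu_i\ge x_i+t_{i-1}-1$ for all $i$, and on which the literal values ($x_i$ or $1-x_i$) in each clause sum to at least $1$. Write $t=t_n$ and $q=q_n$.

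We claim that the formula is satisfiable if and only if $q\le t^2$ somewhere on $P$. Averaging the bounds $\mu_i\ge x_i+t_{i-1}-1$ and $\mu_i\ge0$ with weights $x_i$ and $1-x_i$ gives $\mu_i-x_it_{i-1}\ge-x_i(1-x_i)$. Hence
$$\begin{aligned}16(q_i-t_i^2)&=9x_i(1-x_i)+6(\mu_i-x_it_{i-1})+(q_{i-1}-t_{i-1}^2)\\&\ge3x_i(1-x_i)+(q_{i-1}-t_{i-1}^2).\end{aligned}$$
So $q\le t^2$ forces every $x_i$ to be $0$ or $1$, and then $x$ satisfies the formula. Conversely, a satisfying assignment with $\mu_i=x_it_{i-1}$ lies in $P$ and has $q=t^2$.

Now set $\ell=1+t$, $\xi_1=2+t$, and $\xi_2=2+3t+q$. On $P$ we have $\ell/\xi_a\le2/3$ for $a=1,2$. Since $\ell(\xi_1+\xi_2)-\xi_1\xi_2=t^2-q$,
$$\frac{\ell}{\xi_1}+\frac{\ell}{\xi_2}\ge1\iff q\le t^2 . \tag{4}$$

**The instance.** Write $z=(x,\mu)$. Extend $\xi_1,\xi_2$ to a list $\xi_1,\dots,\xi_{J-1}$ by adding the constant $1$, the functions $1\pm z_i$, and the affine functions whose nonnegativity defines $P$. Let $\Lambda\ge1$ be a rational bound on their absolute values on $[-1,1]^{2n}$. Put
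$$W=3J\Lambda,\qquad \xi_J=W\ell-\sum_{j<J}\xi_j .$$
Then $0\le\xi_J\le W\ell$ on $P$. Condition (2) holds with $g=2$, $c_{aa}=1$, $c_{aJ}=2W/3$, and all other $c_{aj}=\Lambda$. Apply Lemma A.1 and set $\beta=W/Z$, which is less than $3/4$.

Each group has $\sum_jc_{aj}<W$, so its mass is below $\beta$. A feasible policy must therefore reject applicants from both groups, and if it is fair it has the form (3). Such a policy rejects mass
$$(\sigma_1+\sigma_2)\,|\xi(z)|/Z=\beta\,(\sigma_1+\sigma_2)\,\ell(z).$$
This can reach $\beta$ exactly when (4) holds somewhere on $P$, that is, when the formula is satisfiable. ∎

## C Proof of Theorem 1

We first establish the identity (1). Let $F(x,y)$ denote its left side.

**Lemma C.1.** *There is a rational $\lambda\in(0,1/10]$ such that, for $(x,y)\in[-1,1]^2$, we have $F(\lambda x,\lambda^2y)\ge0$, with equality exactly when $y=x^2$. On this square, all ten denominators of $F(\lambda x,\lambda^2y)$ are at least $1$.*

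*Proof.* Work near the origin. Put $q=y-x^2$ and $\rho_s=s-x$, so that the denominators are $\rho_s\rho_t+q$. For a function $\phi(\rho,\rho')$, write
$$[\phi]=\frac12\sum_{s,t=1}^5w_sw_t\,\phi(\rho_s,\rho_t).$$
Then $F=[(\rho-\rho')^4/(\rho\rho'+q)]$. The weights $w$ form a fourth difference, so $\sum_sw_s\rho_s^i=0$ for $i=0,1,2,3$. Thus $[\rho^i\rho'^j]=0$ whenever $i$ or $j$ lies in $\{0,1,2,3\}$.

Expand $(\rho-\rho')^4/(\rho\rho')^r$ into monomials. Their exponent pairs are:

- for $r=1$: $(-1,3),(0,2),(1,1),(2,0),(3,-1)$;
- for $r=2$: $(-2,2),(-1,1),(0,0),(1,-1),(2,-2)$;
- for $r=3$: $(-3,1),(-2,0),(-1,-1),(0,-2),(1,-3)$.

The bracket annihilates all of these monomials except $(-1,-1)$, whose coefficient is $6$. Substituting
$$\frac1{\rho\rho'+q}=\frac1{\rho\rho'}-\frac q{(\rho\rho')^2}+\frac{q^2}{(\rho\rho')^2(\rho\rho'+q)}$$
and using the cases $r=1,2$, we obtain $F=q^2G$, where
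$$G=\left[\frac{(\rho-\rho')^4}{(\rho\rho')^2(\rho\rho'+q)}\right].$$
The case $r=3$ gives
$$G(0,0)=3\Big(\sum_s w_s/s\Big)^2=\frac3{25}.$$

By continuity, $G>0$ on $[-\lambda,\lambda]^2$ for some rational $\lambda\in(0,1/10]$. Then $F(\lambda x,\lambda^2y)=\lambda^4(y-x^2)^2G(\lambda x,\lambda^2y)$ has the stated sign and zeros. Each denominator is at least $2-9\lambda-\lambda^2\ge1$. ∎

*Proof of Theorem 1.* The problem is in $\exists\mathbb R$: the budget and utility constraints are linear in $e$, and fairness says that all $2\times2$ minors of the matrix with rows $r_a$ vanish.

For hardness, we use the following result of Schaefer (2013): deciding whether a family of integer polynomials of degree at most two has a common zero in the unit ball is $\exists\mathbb R$-complete. Adding a slack variable $z_0$ and the equation $z_0^2+\sum_iz_i^2=1$ gives a system of the kind in the theorem, whose solution set $S$ may be empty. We treat any such system.

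**Step 1: Reduction to squaring.** Introduce new variables for the half-sums, half-differences, and squares in
$$z_iz_j=\Big(\frac{z_i+z_j}2\Big)^2-\Big(\frac{z_i-z_j}2\Big)^2 .$$
The new variables are polynomials in the old ones and stay in $[-1,1]$. We may therefore assume that
$$S=\{z\in P: z_j=z_i^2\text{ for all }(i,j)\in E\},$$
where $P\subseteq[-1,1]^N$ is a rational polytope. Adding a redundant square if necessary, we may also assume $E\ne\emptyset$.

By Lemma C.1, the function
$$R(z)=\sum_{(i,j)\in E}F(\lambda z_i,\lambda^2z_j)=\sum_{a=1}^g\frac{\kappa_a}{\xi_a(z)}$$
is nonnegative on $P$ and vanishes there exactly on $S$. Here $g=10|E|$, the $\kappa_a$ are integers, and the $\xi_a$ are rational affine functions that are at least $1$ on the cube.

**Step 2: The instance.** Extend $\xi_1,\dots,\xi_g$ by $\xi_{g+1}=1$, the functions $1\pm z_i$, and the functions defining $P$. Let $\Lambda\ge1$ be a rational bound on all of them on the cube. Apply Lemma A.1 with $c_{aa}=1$ and $c_{aj}=\Lambda$ for $j\ne a$. Put
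$$C=1+\Lambda\sum_a|\kappa_a|,\qquad \Gamma(e)=\sum_{a=1}^g\big(Ce_{aa}-\kappa_a\Lambda e_{a,g+1}\big).$$
Let $u(x)$ be minus the coefficient of $e_x$ in $\Gamma$, divided by $\Pr(X=x)$. Then $u(d)=\mathbb E[u(X)]+\Gamma(e)$. Set $T=\mathbb E[u(X)]+gC$ and $\beta=\Pr(X=(1,1))$.

**Step 3: The policies that reach the target.** Consider a fair policy. If $r_1=0$ or $r_2=0$, then $e_{11}=0$ or $e_{22}=0$, and so $\Gamma(e)\le(g-1)C+(C-1)<gC$.

Otherwise the policy has the form (3), and $\Lambda e_{a,g+1}=\sigma_a=e_{aa}/\xi_a(z)$. Therefore
$$\Gamma(e)=\sum_ae_{aa}\Big(C-\frac{\kappa_a}{\xi_a(z)}\Big)\le gC-R(z)\le gC .$$
Every factor in parentheses is positive. So $\Gamma(e)=gC$ holds exactly when all $e_{aa}=1$ and $z\in S$. These policies are feasible, because $e_{11}=1$.

Thus the target is attainable if and only if $S\ne\emptyset$, which proves hardness. When $S\ne\emptyset$, the optimal policies are exactly
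$$e_{aj}=\frac{\xi_j(z)}{c_{aj}\,\xi_a(z)},\qquad z\in S .$$
Lemma A.1 supplies the inverse map and the corresponding statement for indices. No denominator vanishes on these sets, so the maps are homeomorphisms. ∎

*Proof of Corollary 1.* After a rational rescaling, $|\omega|\le1$. Introduce variables for its powers through the equations $z_{i+1}=z_1z_i$. Impose its minimal polynomial as a linear equation, and confine $z_1$ to a rational interval containing no other root. The system has a single solution, whose coordinates generate $\mathbb Q(\omega)$. The maps in Theorem 1 preserve this field.

For the second claim, use $z_0\ge0$, $z_i=z_{i-1}^2$ for $1\le i\le n$, and $z_n=1/2$. Then $1/z_0$ is a root of $t^{2^n}-2$, which is irreducible by Eisenstein's criterion. ∎

## D Proof of Theorem 2

**The programs.** Let $\mathcal K$ be the set of laws of $(A,Y)$ given $D=0$, over all feasible policies with $u(d)\ge T$. Write such a law as a matrix $M$ with rows $M_a$. With $\tau=1/\Pr(D=0)$ and $e'=\tau e$, the set $\mathcal K$ is the image of the polytope
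$$0\le e'_x\le\tau\le1/\beta,\qquad \sum_xe'_x|p_x|=1,\qquad \sum_x(\tau-e'_x)\,u(x)\,|p_x|\ge T\tau$$
under the linear map $M_a=\sum_{\alpha(x)=a}e'_xp_x$. The policy is recovered as $e=e'/\tau$. If $\mathcal K$ is empty, the algorithm stops.

For a distribution $v$ on outcomes, define
$$\operatorname{val}(v)=\min_{M\in\mathcal K}\sum_a\big\|M_a-|M_a|v\big\|_1=\max_{\Phi\in[-1,1]^{g\times k}}\ \min_{M\in\mathcal K}\sum_a\big\langle\Phi_a,\ M_a-|M_a|v\big\rangle .$$
The equality is the minimax theorem. One linear program and its dual give a minimizer $M$ for the first expression and a maximizer $\Phi$ for the second.

**The algorithm.** Let $\pi_A$ and $\pi_Y$ be the population laws of $A$ and $Y$, and put $R=\lfloor128H/\varepsilon^2\rfloor$. A *run* starts at $v=\pi_Y$ and repeats the following steps. It is abandoned if it would need more than $R$ updates.

1. If $\operatorname{val}(v)\le\varepsilon/2$, return the policy corresponding to $M$.
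2. Otherwise, round each entry of $\Phi$ to the nearest multiple of $\varepsilon/4$, obtaining $\Psi\in[-1,1]^{g\times k}$.
3. Draw $a\sim\pi_A$. With $\eta=\varepsilon/8$, update $v$ to
$$v'(y)=v(y)\,\frac{1+\eta\Psi_a(y)}{1+\eta\langle\Psi_a,v\rangle}.$$

The programs are solved deterministically, so the draws are the only randomness. We perform $\lceil4\beta^{-R}\rceil$ independent runs, which gives the stated number of programs. The rounding keeps the bit length of $v$ polynomial in the input and $1/\varepsilon$.

**Any returned policy is valid.** It is feasible and has utility at least $T$, by the definition of $\mathcal K$. Let $\bar v=\sum_aM_a$. The triangle inequality gives $\|\bar v-v\|_1\le\operatorname{val}(v)$, and so
$$\Delta(d)=\sum_a\big\|M_a-|M_a|\bar v\big\|_1\le2\operatorname{val}(v)\le\varepsilon .$$

**Some run succeeds.** By hypothesis, $\mathcal K$ contains a matrix with rows $s_a^*v^*$, where $s^*$ and $v^*$ are distributions. The corresponding policy rejects mass at least $\beta$, so
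$$\beta s^*\le\pi_A,\qquad \beta v^*\le\pi_Y . \tag{5}$$
In particular, $\mathrm{KL}(v^*\|\pi_Y)\le H$.

Whenever step 2 is reached, $\sum_as_a^*\langle\Phi_a,v^*-v\rangle\ge\operatorname{val}(v)>\varepsilon/2$. Rounding changes each entry by at most $\varepsilon/8$, and $\|v^*-v\|_1\le2$. Therefore
$$\sum_as_a^*\langle\Psi_a,v^*-v\rangle>\varepsilon/4 . \tag{6}$$
Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, an update with group $a$ satisfies
$$\mathrm{KL}(v^*\|v')-\mathrm{KL}(v^*\|v)\le-\eta\langle\Psi_a,v^*-v\rangle+\eta^2 . \tag{7}$$

Consider an *ideal* run, which draws $a$ from $s^*$ and is never abandoned. By (6) and (7), each update lowers the relative entropy by at least $\varepsilon^2/64$ in conditional expectation. Relative entropy is nonnegative, so the expected number of updates is at most $64H/\varepsilon^2$. By Markov's inequality, the ideal run returns after at most $R$ updates with probability at least $1/2$.

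By (5), every sequence of at most $R$ draws is at least $\beta^R$ times as likely under $\pi_A$ as under $s^*$. An actual run therefore succeeds with probability at least $\beta^R/2$. All runs fail with probability at most $\exp(-2)<1/3$. ∎

## E Proof of Theorem 3

### E.1 Storing an Assignment

Let $h_1,\dots,h_N$ be four-wise independent uniform signs on a uniform probability space $\Omega$ of size $O(N^4)$. For example, take one bit of the values of a random polynomial of degree at most three at $N$ distinct points of a field of characteristic two. Multiply all the signs by one further independent sign. Then $\Omega$ has an involution that negates every $h_i$. Put $K=\lceil\sqrt{3N}\rceil$.

**Lemma E.1.** *For every $z\in\{\pm1\}^N$ there is $f:\Omega\to[-1,1]$ with $\mathbb E f=0$ and $\mathbb E[fh_i]=z_i/K$ for all $i$.*

*Proof.* We use the fourth moment method (Berger, 1997). For $t\in\mathbb R^N$, let $Q=\sum_it_ih_i$. Four-wise independence gives $\mathbb EQ^2=\|t\|_2^2$ and $\mathbb EQ^4\le3\|t\|_2^4$. For $t\neq0$, Hölder's inequality gives
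$$\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge\frac{\|t\|_2}{\sqrt3}\ge\frac{|\langle t,z\rangle|}K .$$
So $Q\mapsto\langle t,z\rangle/K$ is a linear functional of norm at most $1$ on a subspace of $L^1(\Omega)$. By the Hahn–Banach theorem, it is represented by some $f$ with $\|f\|_\infty\le1$. Replace $f$ by its odd part under the involution. ∎

### E.2 The Instance

Encode true and false as $+1$ and $-1$, so that a literal is $\pm x_i$. Repeating literals if necessary, assume every clause has three. To a clause with literals $l_1,l_2,l_3$, associate the nine equations
$$l_i=1,\quad l_i=-1\quad(i=1,2,3),\qquad\qquad l_1+l_2+l_3=t\quad(t=-1,1,3).$$
List the equations of all clauses, with multiplicity, as $L_a(x)=t_a$. A satisfying assignment solves exactly $4/9$ of them.

Put $w=\min(b,\beta)$. Choose a rational $\theta\in(0,1/4)$, depending only on $b$ and $\eta$, such that
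$$\beta':=\frac{\beta}{1-4\theta}\le\beta+\frac{\eta w}{18}.$$
Set $\gamma=\theta/K$, $w_1=\beta'-4w/9$, and $w_0=1-w-w_1$. Then $w_1>0$, and $w_0\ge b-w/18-5w/9>0$. There are three kinds of group.

- **Equation groups.** There is one for each equation, and they share total mass $w$ equally. Define $\psi_a=L_a(h_1,\dots,h_N)-\gamma t_a$ on $\Omega$. The function $L_a(h)$ takes odd integer values of both signs, and $|\gamma t_a|<1$. So $\psi_a$ takes both signs and never vanishes. Group $a$ has one covariate value for each pair $(y,y')$ with $\psi_a(y)>0>\psi_a(y')$, and
$$p_{(a,y,y')}=C_a\big(|\psi_a(y')|\,\delta_y+\psi_a(y)\,\delta_{y'}\big),$$
where $C_a$ normalizes the group's mass. Each of these vectors is orthogonal to $\psi_a$.
- **A free group.** It has mass $w_1$. Its covariate is uniform on $\Omega$ and equals the outcome.
- **Isolated groups.** There are $\lceil2/\beta\rceil$ of these, sharing mass $w_0$ equally. Each has a single outcome of its own, outside $\Omega$. We set every $h_i$ to zero on these outcomes.

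The construction takes polynomial time.

### E.3 Satisfiable Formulas

Let $z$ satisfy the formula, and take $f$ from Lemma E.1. The distribution $v=(1+\theta f)/|\Omega|$ on $\Omega$ has $\langle h_i,v\rangle=\gamma z_i$. Hence $\langle\psi_a,v\rangle=0$ for every equation that $z$ solves. In each such group, set
$$e_{(a,y,y')}=\frac{(1+\theta f(y))(1+\theta f(y'))}{(1+\theta)^2}\in[1-4\theta,\,1].$$
Then $r_a$ is proportional to
$$\sum_{y,y'}v(y)v(y')\big(|\psi_a(y')|\,\delta_y+\psi_a(y)\,\delta_{y'}\big)=\langle\psi_a^+,v\rangle\,v,$$
because the positive and negative parts of $\psi_a$ have the same mean under $v$.

In the free group, reject $y$ with probability $(1+\theta f(y))/(1+\theta)$, which also lies in $[1-4\theta,1]$. Admit everyone else. This policy is fair with index $v$. It rejects mass at least $(1-4\theta)(4w/9+w_1)=\beta$, so it is feasible.

### E.4 Formulas Far from Satisfiable

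Suppose every assignment violates at least a fraction $\eta$ of the clauses. Take any feasible policy, with $s_a,v_a,v$ as in Definition 2, and put $x_i=\langle h_i,v\rangle/\gamma$. Call an equation *close* if $|L_a(x)-t_a|<1/4$.

At most four of a clause's nine equations are close: one for each literal and one for their sum. If four are close, then each literal is within $1/4$ of $\pm1$ and their sum exceeds $-5/4$. Some literal is then positive, so the assignment $\operatorname{sign}(x)$, with zeros resolved arbitrarily, satisfies the clause. It follows that at most a fraction $(4-\eta)/9$ of all equations are close.

The free group and the groups of close equations together have mass at most
$$w_1+\frac{(4-\eta)w}9=\beta'-\frac{\eta w}9\le\beta-\frac{\eta w}{18}.$$
The policy rejects mass at least $\beta$. The remaining groups therefore have total share $\sum s_a\ge\eta w/18$. Consider one of them with $s_a>0$.

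If it is an equation group, then $\langle\psi_a,v_a\rangle=0$ by construction. Since $|L_a(h)|\le3$,
$$3\|v_a-v\|_1\ge\big|\langle L_a(h),v_a-v\rangle\big|=\gamma\,|t_a-L_a(x)|\ge\gamma/4 .$$
If it is isolated, then its mass is at most $\beta/2$, so $s_a\le1/2$. Its outcome has probability $1$ under $v_a$ and $s_a$ under $v$, which gives $\|v_a-v\|_1\ge1$.

In both cases $\|v_a-v\|_1\ge\gamma/12$. Hence
$$\Delta(d)\ge\frac{\eta w\theta}{216K}\ge\frac c{\sqrt N},\qquad c=\frac{\eta w\theta}{648},$$
using $K\le3\sqrt N$. This proves Theorem 3. ∎

### E.5 Proof of Corollary 2

Apply the supposed algorithm to the instance of Theorem 3, with $1/\varepsilon=\lfloor\sqrt N/c\rfloor+1$ and a target $T$ that every policy meets. Check whether its output is feasible and has disparity at most $\varepsilon$. For a satisfiable formula, this happens with probability at least $2/3$. For a formula that is $\eta$-far from satisfiable, it never happens. Since $1/\varepsilon^2=O(N)$, a running time of $2^{o(1/\varepsilon^2)}\,\mathrm{poly}(n)$ would contradict Gap-ETH.

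For the second statement we use two standard results. Under ETH, formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). Such a formula can also be converted in polynomial time to one of size $N=m(\log m)^{O(1)}$, so that satisfiable formulas stay satisfiable and unsatisfiable ones become $\eta$-far from satisfiable, for an absolute constant $\eta>0$ (Dinur, 2007). A running time of $2^{O(1/\varepsilon^\kappa)}\,\mathrm{poly}(n)$ with $\kappa<2$ would then decide the original formula in time $2^{O(N^{\kappa/2})}\,\mathrm{poly}(m)=2^{o(m)}$. ∎
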